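# Maximal bias of empirical risk for the histogram classifier: a proof by supporting lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Nedelko's estimate for the maximal bias of empirical risk of the histogram classifier with $k$ cells. We prove it with the original constants for every sample size $N\ge k$. The numerical study of an envelope curve is replaced by a sign rule for coefficients, a tangent line and a quadratic inequality. We also correct the accuracy claimed for the nearly worst distribution.

## 1 Introduction

A decision rule fitted to a small sample usually errs less often on that sample than on new objects. The Vapnik–Chervonenkis estimates [1] bound this effect for very general methods. To judge their sharpness, it is useful to know the largest possible effect for at least one concrete method.

The histogram classifier is a natural choice. Nedelko studied its maximal bias $\hat S$, at a given expected empirical risk $\widetilde F_0$, in [2] and [3]. The main result of [3] compares $\hat S$ with the value $\zeta$ of a problem for a single cell:

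$$
|\hat S(\widetilde F_0)-\zeta(\widetilde F_0)|<\frac1k+0.01\,\zeta(\widetilde F_0). \tag{1}
$$

It also describes a distribution whose bias is nearly maximal.

The argument in [3] is the only one known to us. It applies Jensen's inequality and rests on two facts: $\zeta$ is within one percent of a concave function, and $\zeta$ is traced by a particular path of cells. The first is reported from numerical evaluation, and the second is read from a plot for $N=20$, $k=10$. To complete that argument, one must control a constrained maximum over two parameters, and its concave hull, for every $N$.

In this paper neither $\zeta$ nor its hull is computed. In a suitable variable the risks of a cell are polynomials, and a linear inequality between them needs checking only for noiseless and purely noisy cells. One such inequality then bounds $\hat S$ and $\zeta$ together. The constant $0.01$ comes from a single discriminant that does not depend on $N$ or $k$. Our text is longer than the outline in [3], since it proves what is left to computation there, but all of it can be checked by hand.

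The reduction to cells, the Poisson approximation and the form of the nearly worst distribution are Nedelko's, and supporting lines are the dual form of his concavity step. For $\widetilde F_0=0$ the problem is that of the expected missing mass, studied in [4]. The error of a majority vote in one cell is analysed in [5]. Catalan sums like ours occur in the study of championship series [6]. Comparing power series through ratios of coefficients is a device of [7], and the coupling with Poisson variables goes back to [8]. The proof does not depend on results from these papers.

## 2 Statement of the problem

A distribution $c$ on $X\times\{0,1\}$ generates an i.i.d. sample of size $N$, from which a fixed method builds a decision rule. Let $F(c)$ be the expected misclassification probability of the rule, and $\widetilde F(c)$ its expected fraction of errors on the sample. As in [3], the bias and the maximal bias are

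$$
S(c)=F(c)-\widetilde F(c),\qquad \hat S(\widetilde F_0)=\max\{S(c):\widetilde F(c)=\widetilde F_0\}.
$$

## 3 Histogram classifier

### 3.1 Description

Let $X=\{1,\dots,k\}$. Cell $j$ has mass $\alpha_j$ and conditional probability $p_j$ of the label $1$. In each cell the classifier takes the majority label and breaks ties by a fair coin.

A cell $(\alpha,p)$ contributes $\mu_r(\alpha,p)$ to $F$ and $\mu_{\tilde r}(\alpha,p)$ to $\widetilde F$. Put $\mu_s=\mu_r-\mu_{\tilde r}$ and

$$
\zeta(z)=\max\{k\mu_s(\alpha,p):\ k\mu_{\tilde r}(\alpha,p)=z\}.
$$

As in [3], we take $N\ge k$, and $\widetilde F_0$ ranges from $0$ to the value $\widetilde F_{\max}=k\mu_{\tilde r}(1/k,1/2)$ of the uniform distribution. For $k=1$ both quantities in (1) lie in $[0,1/2]$, so we assume $k\ge2$.

It is convenient to use

$$
\gamma=N\alpha,\qquad w=4p(1-p),\qquad f(\gamma,w)=N\mu_r,\qquad \tilde f(\gamma,w)=N\mu_{\tilde r}.
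$$

A cell is *pure* if $w=0$ and *noisy* if $w=1$.

### 3.2 Expectations in a cell

Suppose a cell contains $n$ sample points. Let $\pi_n$ be the probability of error on a new point of the cell, $\tilde\pi_n$ the expected size of the minority, and $\tau_n$ the probability of a tie. Then $\pi_0=1/2$, $\tilde\pi_0=0$, and

$$
\pi_{n+1}=\pi_n-\tfrac12(1-w)\tau_n,\qquad \tilde\pi_{n+1}=\tilde\pi_n+\pi_n-\tfrac12\tau_n. \tag{2}
$$

Indeed, for even $n$ an extra label matters only after a tie, where it changes the error from $1/2$ to $w/2$. For odd $n$, deleting one of $n+1$ labels at random preserves a strict majority and breaks a tie fairly, so $\pi_{n+1}=\pi_n$. Finally, the minority grows exactly when the extra label opposes a strict majority.

Put

$$
a_i=\frac{\binom{2i}{i}}{(4i-2)4^i},\qquad A_n=\sum_{1\le i\le n/2}a_iw^i .
$$

Then $a_1=1/4$, $(2i+2)a_{i+1}=(2i-1)a_i$, and $\tau_{2i}/2=(2i-1)a_iw^i$ for $i\ge1$. Induction in (2) gives

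$$
\pi_{2i-1}=\pi_{2i}=A_{2i}+(2i-1)a_iw^i,\qquad \tilde\pi_n=nA_n .
$$

Now let $n\sim\mathrm{Bin}(N,\alpha)$ and $n'\sim\mathrm{Bin}(N-1,\alpha)$. We have

$$
f=\gamma\,\mathsf E\pi_n,\qquad \tilde f=\mathsf E[nA_n]=\gamma\,\mathsf EA_{n'+1}. \tag{3}
$$

Write $T_j=\mathsf P(n\ge j)$, $T'_j=\mathsf P(n'\ge j)$ and $j=2i-1$. Collecting powers of $w$ gives

$$
f=\frac\gamma2\,\mathsf P(n=0)+\gamma\sum_{i\ge1}a_i\bigl(T_j+j(T_j-T_{j+2})\bigr)w^i,\qquad
\tilde f=\gamma\sum_{i\ge1}a_iT'_j\,w^i. \tag{4}
$$

Thus $\tilde f\le f\le\gamma/2$, and $\tilde f<f$ when $0<\alpha<1$. By (3), $f/\gamma$ is nonincreasing in $\gamma$, while $\tilde f/\gamma$ is strictly increasing in $\gamma$ if $w>0$.

Let $g$ and $\tilde g$ be the Poisson versions of $f$ and $\tilde f$. They are given by (3) and (4) with both $n$ and $n'$ Poisson of mean $\gamma$.

**Lemma 1.** *Fix $\gamma$ and $\kappa$, and write $f-\kappa\tilde f=\sum_{i\ge0} d_iw^i$. If $d_l>0$ for some $l\ge1$, then $d_i\ge0$ for all $i\ge l$. Consequently $f-\kappa\tilde f$ attains its maximum over $w\in[0,1]$ at $w=0$ or $w=1$. The same holds for $g-\kappa\tilde g$.*

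*Proof.* For binomial and Poisson probabilities $P_j$, the ratio $P_{j+1}/P_j$ is nonincreasing. Hence so are $T_j/P_j=\sum_{m\ge0}P_{j+m}/P_j$ and $T_{j+1}/T_j=1-P_j/T_j$. The last conclusion is trivial for $\alpha=1$, and it also applies to $T'$.

As long as $T'_j>0$, the ratio of the coefficients of $w^i$ in (4) is

$$
\Bigl(1-\alpha+\alpha\frac{T'_{j-1}}{T'_j}\Bigr)\Bigl(1+j\Bigl(1-\frac{T_{j+2}}{T_j}\Bigr)\Bigr).
$$

In the Poisson case the first factor is $1$. Both factors are nondecreasing in $j$, and $d_i\ge0$ once $T'_j=0$. This proves the sign rule.

If no $d_l$ with $l\ge1$ is positive, the maximum is at $w=0$. Otherwise take the first such $l$. Then

$$
\sum_{i\ge1}d_iw^i\le w^l\sum_{i\ge1}d_i\le\max\Bigl(0,\sum_{i\ge1}d_i\Bigr).\qquad\square
$$

### 3.3 Finding the maximal bias

Fix one of the pairs

$$
(\gamma_0,\varepsilon)=(0.93,\ 0.01)\quad\text{or}\quad(1,\ 0.012).
$$

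Let $c^*$ consist of $k-1$ equal cells $(\alpha',p')$ and one pure cell carrying the remaining mass. The point $(\alpha',p')$ moves along a path in two parts:

- First $p'$ grows from $0$ to $1/2$, with $\alpha'=\gamma_0/N$.
- Then $\alpha'$ grows to $1/(k-1)$, with $p'=1/2$.

Along the path $\widetilde F(c^*)$ increases continuously from $0$ to a value above $\widetilde F_{\max}$. We stop where $\widetilde F(c^*)=\widetilde F_0$, and put $S^*=(k-1)\mu_s(\alpha',p')>0$. For $\gamma_0=1$ this is the distribution of [3].

**Theorem.** *Let $N\ge k\ge2$ and $0\le\widetilde F_0\le\widetilde F_{\max}$. Then the three numbers $S(c^*)$, $\hat S(\widetilde F_0)$ and $\zeta(\widetilde F_0)$ lie in the interval*

$$
\bigl[\,S^*,\ (1+\varepsilon)S^*+1/k\,\bigr).
$$

*If $p'=1/2$, this holds with $\varepsilon$ replaced by $0$. In particular, the first pair gives (1).*

The proof uses the following lines, which are constructed in Section 3.4.

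**Lemma 2.** *For each $t\ge0.93$ there are positive numbers $b=b(t)$ and $\kappa=\kappa(t)$ with these properties.*

(a) *Every cell satisfies $f\le b+\frac N{N-1}\kappa\tilde f$.*

(b) *If $t\le N/2$, then $b+\kappa\tilde f(t,1)\le t/2$.*

(c) *If $t=0.93$, then for both pairs $(\gamma_0,\varepsilon)$ and all $w$,*

$$
b+(\kappa+\varepsilon)\tilde f(\gamma_0,w)\le(1+\varepsilon)\Bigl(f(\gamma_0,w)+\frac1{4N}\Bigr).
$$

*Proof of the theorem.* Below, $\gamma,w,f,\tilde f$ refer to the cell $(\alpha',p')$. Thus $N\widetilde F_0=(k-1)\tilde f$ and $NS^*=(k-1)(f-\tilde f)$.

*Lower bounds.* Clearly $S^*\le S(c^*)\le\hat S$. If $w=0$, the same cell gives $\zeta\ge S^*$. If $w>0$, reduce its mass until $\tilde f$ is multiplied by $(k-1)/k$. The ratio $f/\tilde f$ does not decrease, so again $\zeta\ge S^*$. In both cases the mass used is at most $1/k$, so the theorem also holds if $\zeta$ is defined with $\alpha\le1/k$.

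*Upper bounds.* Let first $k=2$. Lemma 1 with $\kappa=1$, together with $T'_1\ge\alpha$, gives

$$
\mu_s\le\max\{\alpha(1-\alpha)/2,\ \alpha/2-\alpha^2/4\}\le1/4
$$

for every cell. Hence $\hat S,\zeta\le1/2<S^*+1/k$.

Let $k\ge3$. Sum (a) over the cells of any distribution with $\widetilde F=\widetilde F_0$, or over $k$ copies of a cell admissible for $\zeta$. Since $\frac{N}{N-1}(k-1)\le k$, we obtain

$$
\max(\hat S,\zeta)+\widetilde F_0\ \le\ \frac kN\,b+\frac N{N-1}\kappa\widetilde F_0\ \le\ \frac kN\,(b+\kappa\tilde f). \tag{5}
$$

If $p'=1/2$, take $t=\gamma\le N/2$. By (b), $b+\kappa\tilde f\le\gamma/2=f$. Therefore

$$
\max(\hat S,\zeta)\le S^*+\frac fN\le S^*+\frac1{2(k-1)}<S^*+\frac1k .
$$

Otherwise $\gamma=\gamma_0$, and we take $t=0.93$. By (c), $b+\kappa\tilde f\le f+\varepsilon(f-\tilde f)+\frac{1+\varepsilon}{4N}$. Since $f\le1/2$ and $k\le N$,

$$
\max(\hat S,\zeta)\le(1+\varepsilon)S^*+\frac{1+\varepsilon}{2N}+\frac{1+\varepsilon}{4N}<(1+\varepsilon)S^*+\frac1k.\qquad\square
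$$

Values $\widetilde F_0>\widetilde F_{\max}$ need no estimate. We always have $F\le1/2$ and $\widetilde F\le\mu_{\tilde r}(1,1/2)$. Distributions made of noisy cells have $F=1/2$, and by continuity they realize every $\widetilde F_0$ from $\widetilde F_{\max}$ to this bound. So $\hat S=1/2-\widetilde F_0$ there.

### 3.4 Approximations

It remains to prove Lemma 2.

**Noisy cells.** Let $D$ be the difference between the counts of the two labels in a noisy cell, and put $y=1-\cos\theta$. Then $\tilde f=(\gamma-\mathsf E|D|)/2$ and $\mathsf E\cos D\theta=(1-\gamma y/N)^N$. Fejér's identity $|d|=\frac1\pi\int_0^\pi(1-\cos d\theta)\,d\theta/y$, valid for integers $d$, gives

$$
\tilde f(\gamma,1)=\frac1{2\pi}\int_0^\pi h_N(\gamma y)\,\frac{d\theta}y,\qquad h_N(x)=\Bigl(1-\frac xN\Bigr)^N-1+x .
$$

The function $G(\gamma)=\tilde g(\gamma,1)$ is the same integral with $h(x)=e^{-x}-1+x$ in place of $h_N$.

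Put $\beta=1-1/N$. On $[0,N]$ we have $h_N\le h$. We also have $h_N\ge\beta h$ there, because

$$
h_N'(x)\ge1-e^{-\beta x}\ge\beta h'(x).
$$

On $[N,2N]$ we have $(1-x/N)^N\ge1-x/N$, so $h_N\ge\beta x\ge\beta h$. Hence

$$
\tilde f(\gamma,1)\ge\beta G(\gamma)\ \ (\gamma\le N),\qquad \tilde f(\gamma,1)\le G(\gamma)\ \ (\gamma\le N/2). \tag{6}
$$

**The lines.** The function $G$ is convex because $h$ is. For $t>0$ define

$$
\kappa(t)=\frac1{2G'(t)},\qquad b(t)=\frac t2-\kappa(t)G(t)=\max_{\gamma\ge0}\Bigl(\frac\gamma2-\kappa(t)G(\gamma)\Bigr).
$$

Since $\kappa$ decreases, $b$ increases. In terms of modified Bessel functions, the integral gives $2G'(t)=1-e^{-t}I_0(t)$. The identities $I_0'=I_1$ and $(tI_1)'=tI_0$ then give $2G(t)=t-te^{-t}(I_0(t)+I_1(t))$. Therefore

$$
\kappa(t)=\frac{e^t}{e^t-I_0(t)},\qquad b(t)=\frac{t\,I_1(t)}{2(e^t-I_0(t))}.
$$

At $t=0.93$, to six decimals, $e^t=2.534509$, $I_0=1.228198$ and $I_1=0.517117$. So

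$$
\kappa(0.93)=1.940203,\qquad b(0.93)=0.184075>\frac1{2e}=0.183940 .
$$

Thus $b(t)\ge1/(2e)$ for all $t\ge0.93$.

**Proof of (a) and (b).** By Lemma 1 it suffices to check (a) for pure and noisy cells. For a pure cell,

$$
f=\tfrac\gamma2(1-\gamma/N)^N\le\tfrac\gamma2e^{-\gamma}\le\tfrac1{2e}\le b .
$$

For a noisy cell, (6) gives $f=\gamma/2\le b+\kappa G(\gamma)\le b+\kappa\tilde f/\beta$. Part (b) follows from the second inequality in (6).

**Proof of (c).** For $\gamma\le1$ we have

$$
\tilde f\le\tilde g,\qquad g\le f+\frac1{4N}. \tag{7}
$$

For the first inequality, note that $1-\alpha\ge e^{-\alpha/(1-\alpha)}\ge e^{-\gamma/(N-1)}$. So $n'$ is stochastically smaller than a Poisson variable of mean $\gamma$, and $A_n$ is nondecreasing in $n$.

For the second, couple each of the $N$ Bernoulli summands of $n$ with a Poisson variable of mean $\alpha$, so that the Bernoulli one is larger with probability $e^{-\alpha}-1+\alpha\le\alpha^2/2$. Since $\pi_n$ is nonincreasing with values in $[0,1/2]$, (3) gives $g-f\le\gamma\cdot\frac12\cdot N\alpha^2/2\le1/(4N)$.

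By (7), it is enough to show that at $\gamma=\gamma_0$

$$
Q(w)=(1+\varepsilon)(g-\tilde g)-(\kappa-1)\tilde g-b\ \ge\ 0 .
$$

Write $g-\tilde g=\sum s_iw^i$ and $\tilde g=\sum u_iw^i$. Formula (4) gives the following values.

| Coefficient | $\gamma=0.93$ | $\gamma=1$ |
|---|---|---|
| $s_0=\frac\gamma2e^{-\gamma}$ | 0.183467 | 0.183940 |
| $s_1=\frac\gamma4e^{-\gamma}(\gamma+\gamma^2/2)$ | 0.124983 | 0.137955 |
| $s_2=\frac{3\gamma}{16}e^{-\gamma}(\gamma^3/6+\gamma^4/24)$ | 0.011368 | 0.014370 |
| $u_1=\frac\gamma4(1-e^{-\gamma})$ | 0.140766 | 0.158030 |
| $u_2=\frac\gamma{16}\bigl(1-e^{-\gamma}(1+\gamma+\gamma^2/2)\bigr)$ | 0.003946 | 0.005019 |

The coefficient of $w^2$ in $Q$ is positive, so all later coefficients are nonnegative by Lemma 1. Dropping them and rounding down, we get

$$
1000\,Q(w)\ge
\begin{cases}
1.22-6.12\,w+7.76\,w^2, & \gamma_0=0.93,\\
2.07-8.98\,w+9.82\,w^2, & \gamma_0=1 .
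\end{cases}
$$

Both discriminants are negative. This proves Lemma 2 and completes the proof of the theorem. $\square$

## 4 Comparison of estimates

Let $\gamma_0=1$, $k\to\infty$ and $N/k\to M$. Then $S^*$ tends to $\psi(M\widetilde F_0)/M-\widetilde F_0$, where $\psi$ maps $\tilde g$ to $g$ along the path. This is the approximate formula of [3]. By the theorem, it is asymptotically exact on the second part of the path and accurate to $1.2\%$ on the first.

It is also stated in [3] that the distribution with $\gamma_0=1$ has bias within $1/k$ of the maximum. The theorem confirms this when $p'=1/2$. On the first part of the path the statement is false, but it can be repaired.

For $0<t\le1$, put $v=\tilde f(t,1)$ and suppose $N\widetilde F_0\le(k-1)v$. Let $l=\lfloor N\widetilde F_0/v\rfloor$, and let $c_t$ consist of:

- $l$ noisy cells of mass $t/N$;
- $k-1-l$ pure cells of mass $1/N$;
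- one cell carrying the remaining mass.

The last mass is at least $1/N$, so $p_k$ can be chosen to make $\widetilde F(c_t)=\widetilde F_0$.

**A counterexample.** Take $N=k\to\infty$, and take $c^*$ with $\gamma_0=1$ and $w=1/2$. By (4), $\widetilde F_0\to0.08028$ and $S(c^*)\to0.25658$, to five decimals. Since $G(0.93)=0.14479$,

$$
S(c_{0.93})\to\frac1{2e}+\frac{0.08028}{0.14479}\Bigl(0.465-\frac1{2e}\Bigr)-0.08028\approx0.2595 .
$$

By (5), $\zeta<0.26$ for large $k$. The loss of $c^*$ therefore exceeds even $1/k+0.01\zeta$. This is why the theorem uses $\gamma_0=0.93$ for the constant $0.01$.

**A distribution within $1/k$.** Choose $t<0.93$ with $b(t)=1/(2e)$. It exists because $b$ is continuous and $b(t)\le t/2$. The proofs of (a) and (b) apply from this $t$ onwards.

Since $(1-1/N)^{N-1}\ge1/e$, a pure cell of mass $1/N$ has $f\ge b(1-1/N)$. By (b), and by (a) summed over the cells,

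$$
NF(c_t)\ge(k-2)b+l\kappa v,\qquad N(\hat S+\widetilde F_0)\le kb+(l+2)\kappa v .
$$

The second bound uses $N\widetilde F_0\le(l+1)v$ and $N\widetilde F_0\le(N-1)v$. Hence

$$
\hat S-S(c_t)\le\frac{2(b+\kappa v)}N\le\frac tN<\frac1k .
$$

If $N\widetilde F_0>(k-1)v$, use $c^*$ with $p'=1/2$ and $N\alpha'>t$. The proof of the theorem for $p'=1/2$ applies unchanged. So for every $\widetilde F_0\le\widetilde F_{\max}$ there is an explicit distribution whose bias is within $1/k$ of the maximum.

## 5 Conclusions

We proved estimate (1), with its original constants, for all $N\ge k$. The main step is Lemma 1, which reduces a linear bound over all cells to pure and noisy cells. The rest is a tangent to one convex function and a quadratic inequality.

The distribution proposed in [3] is within $1/k$ of the maximal bias when $p'=1/2$, and within $1/k$ plus $1.2\%$ otherwise. Replacing the mass $1/N$ by $0.93/N$ lowers this to $1\%$, and mixing pure and noisy cells removes the relative error.
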